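# On the Noise Floor in Kernel Feature Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how label noise is distributed over the kernel PCA components, and deduce when selecting a kernel model by its likelihood is consistent. For a fixed Matérn or Gaussian kernel in any fixed dimension, we prove a limit law for the location of the eigenvectors of the kernel matrix whose index is proportional to the sample size. For Matérn kernels the law is local and favors regions of low density. For Gaussian kernels it solves a constrained energy problem from pluripotential theory. When the noise level varies with the input, the noise floor is therefore in general not flat. We obtain a criterion, exact up to a boundary case, for the consistency of relevant dimension estimation and of maximum marginal likelihood with Matérn kernels. Both can fail on simple problems. On two well-separated Gaussian classes, with any Matérn kernel, they select a number of dimensions proportional to the sample size, miss most of the noise, and do not converge to the Bayes error.

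**Keywords:** kernel methods, kernel PCA, effective dimensionality, marginal likelihood, heteroscedastic noise

## 1. Introduction

A supervised data set can be inspected by expanding its labels in the eigenvectors of the kernel matrix. Braun, Buhmann and Müller (2008) described the typical outcome: a few large leading coefficients, followed by a long floor of small ones. They proved that the signal is carried by the leading coefficients, and argued that the floor is noise, spread about evenly. Fitting this shape by maximum likelihood gives the relevant dimension, a noise estimate, and a way of choosing the kernel. One purpose is to tell a complex problem from a noisy one.

The flat floor is also built into the standard way of tuning Gaussian process regression, which maximizes a marginal likelihood with constant noise variance. In classification, however, the variance of a label depends on its input. The height of the floor at index $i$ then depends on where the $i$th eigenvector is located. Since a likelihood uses all $n$ coefficients, we need this location for $i$ of order $n$. Perturbation theory around the eigenfunctions of the integral operator does not reach such indices.

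We find the limiting location of these eigenvectors. They resolve some parts of the input space much earlier than others. If the noise is concentrated in those parts, the floor slopes downward, and the likelihood can mistake the slope for signal.

Two Gaussian classes with distant means show how this happens. The doubtful labels lie in the thinly populated gap between the classes. For a Laplace kernel, a small fraction of the eigenvectors suffices to fit nearly every point in the gap. Using them costs little in the likelihood and removes most of the residual variance. Cost and gain are both proportional to $n$, so additional data do not correct the decision. A simple, noisy problem is diagnosed as complex and almost free of noise.

The contributions are the following. (1) We prove limit laws for the eigenvectors of Matérn and Gaussian kernel matrices across the spectrum (Theorems 1 and 2). (2) We reduce the consistency of likelihood-based selection to whether one deterministic curve stays above the mean noise level (Theorem 3). (3) We give explicit conditions for either outcome, and show that failure occurs for Gaussian classes and under arbitrarily small contamination by outliers (Proposition 4, Theorems 5 and 6).

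## 2. Preliminaries

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathbb R^D\times\mathbb R$, with $EY_1^4<\infty$. The inputs have law $P$ and a bounded density $p$, and $X$ denotes a generic input. We assume that the mean noise level $\bar\sigma^2$ is positive.

| Symbol | Meaning |
|---|---|
| $g(x)$, $\sigma^2(x)$ | conditional mean and variance of a label |
| $\bar g^2$, $\bar\sigma^2$ | $Eg(X)^2$ and $E\sigma^2(X)$ |
| $f(\mathbf X)$ | the vector $(f(X_1),\dots,f(X_n))$ |
| $Y=G+N$ | label vector, signal $G=g(\mathbf X)$, and noise |
| $\mathbf K$ | kernel matrix with entries $k(X_i,X_j)/n$ |
| $l_i$, $u_i$ | its decreasing eigenvalues and orthonormal eigenvectors |
| $\pi_d$ | projection onto $u_1,\dots,u_d$ |
| $\mathcal H$, $\lVert\cdot\rVert_k$ | reproducing kernel Hilbert space and its norm |

Table 1: Notation.

The kernel and the distribution stay fixed as $n\to\infty$. Limits of random quantities are in probability, and "with high probability" means with probability tending to one. We consider two settings.

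**(M)** We have $k(x,y)=\int a(\xi)e^{2\pi i\xi\cdot(x-y)}d\xi$, where $a$ is even, continuous and positive, and $|\xi|^{2s}a(\xi)\to1$ at infinity for some $s>D/2$. The density $p$ is continuous almost everywhere and has all moments. We write $\alpha=2s/D>1$.

**(G)** We have $k(x,y)=\exp(-|x-y|^2/2w)$, and $P$ is supported in $\Omega=[-1,1]^D$.

Up to a constant factor, (M) includes every Matérn kernel of every width. The Laplace kernel has $\alpha=1+1/D$. Under (M), the space $\mathcal H$ is the Sobolev space $H^s(\mathbb R^D)$ with an equivalent norm. After rescaling, (G) covers any bounded support.

In both settings $\mathcal H$ is dense in $\mathcal L^2(P)$. We use the standard relations

$$\tfrac1n\|(\mathbf I-\pi_d)f(\mathbf X)\|^2\le l_{d+1}\|f\|_k^2\le \frac{k(0,0)}d\|f\|_k^2, \tag{1}$$

$$\tfrac1nv^\top(\mathbf I+\tau\mathbf K)^{-1}v=\min_{f\in\mathcal H}\Big\{\tfrac1n\|v-f(\mathbf X)\|^2+\tfrac1\tau\|f\|_k^2\Big\}. \tag{2}$$

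The first lemma reduces the noise floor to a question about the inputs.

**Lemma 1** *If $0\preceq\mathbf S\preceq\mathbf I$ depends only on the inputs, then*

$$N^\top\mathbf SN=\sum_j\sigma^2(X_j)\mathbf S_{jj}+o_P(n),\qquad G^\top\mathbf SN=o_P(n).$$

**Proof** The displayed sum and zero are the conditional means given the inputs. Since $\sum_j\mathbf S_{ij}^2\le1$, the first conditional variance is at most $3\sum_jE(N_j^4|X_j)=O_P(n)$. The second is at most $\|G\|^2\max_j\sigma^2(X_j)=o_P(n^2)$. ■

## 3. The Noise and Kernel PCA Components

Choose an eigenvector $u_i$ uniformly at random, and then choose the input $X_j$ with probability $[u_i]_j^2$. This input is uniform over the sample. We ask how it depends on the position of $i$ in the spectrum. Proofs are deferred to the appendices.

### 3.1 Kernels of Finite Smoothness

**Theorem 1** *Assume (M). There is an atomless law $\nu$ on $(0,\infty)$, depending only on $s$ and $D$, with the following property. Let $\Lambda\sim\nu$ be independent of $X$, and put*

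$$Z=p(X)^{1-\alpha}\Lambda.$$

*For every $\varphi\in\mathcal L^1(P)$ and every bounded $F$ with finitely many discontinuities,*

$$\frac1n\sum_{i,j}[u_i]_j^2\,\varphi(X_j)\,F(n^\alpha l_i)\longrightarrow E\,\varphi(X)F(Z). \tag{3}$$

*Moreover, if $h(t)=E[t\Lambda/(1+t\Lambda)]$, then $t^{-1/\alpha}h(t)$ increases to a limit $c_*\in(0,\infty)$ as $t\downarrow0$. In particular, $\Lambda$ is unbounded.*

Taking $\varphi=1$ gives the limiting distribution of the rescaled eigenvalues. The law $\nu$ is constructed from a homogeneous Poisson process. Since $\alpha>1$, regions of low density are associated with larger eigenvalues.

### 3.2 The Gaussian Kernel

For the Gaussian kernel, the answer depends on the whole distribution. Given a degree $m$, let $J=\binom{m+D}D$. For a configuration $\mathbf x=(x_1,\dots,x_J)$, consider the normalized Vandermonde determinant

$$W(\mathbf x)=\frac2{mJ}\log\big|\det(x_i^\beta)_{i\le J,\ |\beta|\le m}\big|.$$

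For $\varphi\in C(\Omega)$ and a probability measure $\mu$ on $\Omega$, define

$$\mathcal F(\varphi)=\lim_{m\to\infty}\max_{\mathbf x\in\Omega^J}\Big\{W(\mathbf x)+\frac1J\sum_i\varphi(x_i)\Big\},\qquad 
\mathcal I(\mu)=\sup_\varphi\Big\{\int\varphi\,d\mu-\mathcal F(\varphi)\Big\}. \tag{4}$$

The limit is known to exist (Appendix E). The functional $\mathcal I$ is the energy of pluripotential theory. For $D=1$ it is the logarithmic energy $-\iint\log|x-y|\,d\mu\,d\mu$.

**Theorem 2** *Assume (G), and let $0<\theta<1$. Among the probability measures $\mu\le P/\theta$, the energy $\mathcal I$ has a unique minimizer $\mu_\theta$. If $d/n\to\theta$, then for every $\varphi\in\mathcal L^1(P)$,*

$$\frac1n\sum_j\varphi(X_j)(\pi_d)_{jj}\longrightarrow\theta\int\varphi\,d\mu_\theta.$$

The limit does not depend on the width. The leading eigenvectors spread out like repelling charges, subject to the constraint that each data point can carry at most one dimension.

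### 3.3 The Noise Floor

Lemma 1 and the two theorems give, for $d/n\to\theta\in(0,1)$,

$$\frac1n\sum_{i\le d}(u_i^\top N)^2\longrightarrow V(\theta):=
\begin{cases}E\big[\sigma^2(X)\mathbf 1\{Z>z_\theta\}\big]&\text{under (M)},\\[2pt] \theta\int\sigma^2\,d\mu_\theta&\text{under (G)},\end{cases} \tag{5}$$

where $\Pr(Z>z_\theta)=\theta$. Under (M), one encloses $\pi_d$ between two spectral projections of $n^\alpha\mathbf K$ and uses that $Z$ has no atoms.

An increment $V(\theta')-V(\theta)$ is the integral of $\sigma^2$ against a measure of mass $\theta'-\theta$ bounded by $P$. Hence $V$ is continuous, and in the same way $V(0+)=0$. The floor is flat when $V(\theta)=\theta\bar\sigma^2$ for all $\theta$.

## 4. Relevant Dimension Estimation and the Marginal Likelihood

### 4.1 Two Selection Rules

For $\mathbf M\succeq0$, consider the working model $Y\sim\mathcal N(0,v(\mathbf I+\mathbf M))$. The maximum likelihood estimate of the noise variance $v$ is $q(\mathbf M)$, and maximizing over $\mathbf M$ amounts to minimizing $L(\mathbf M)$, where

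$$q(\mathbf M)=\tfrac1nY^\top(\mathbf I+\mathbf M)^{-1}Y,\qquad L(\mathbf M)=q(\mathbf M)\det(\mathbf I+\mathbf M)^{1/n}.$$

The **two-component rule** uses $\mathbf M=\tau\pi_d$, with $\tau\ge0$ and $1\le d\le n/2$, and the smoother $\mathbf S=\pi_d$. This is the estimator of Braun et al. (2008), with their requirement that the leading block have the larger variance imposed as a constraint.

The **evidence rule** uses $\mathbf M=\tau\mathbf K$, with $\tau>0$, and the ridge smoother $\mathbf S=\mathbf M(\mathbf I+\mathbf M)^{-1}$. This is Gaussian process regression with amplitude and noise variance chosen by maximum marginal likelihood (Wahba, 1985; Rasmussen and Williams, 2006). We study it under (M).

Either rule may also choose from a fixed finite list of kernels, such as a grid of widths. We allow any measurable choice for which $L$ is within $1/n$ of its infimum, and mark selected quantities by hats.

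The denoised labels are $\hat G=\hat{\mathbf S}Y$, the dimension is $\hat d=\operatorname{tr}\hat{\mathbf S}$, and the predictor $\hat f$ is the minimum norm interpolant of $\hat G$. Thus $\hat f$ is kernel principal component regression or kernel ridge regression. In both cases,

$$\tfrac1n\|Y-\hat G\|^2\le\hat q\le\hat L. \tag{6}$$

### 4.2 The Consistency Criterion

We associate a curve with each rule:

$$\mathcal T(\theta)=\inf_{\tau\ge0}\,(1+\tau)^\theta\Big(\frac{\bar g^2+V(\theta)}{1+\tau}+\bar\sigma^2-V(\theta)\Big),\qquad 0<\theta\le\tfrac12, \tag{7}$$

$$\mathcal E(t)=E\Big[\frac{\sigma^2(X)}{1+tZ}\Big]\exp\big(E\log(1+tZ)\big),\qquad 0<t\le\infty. \tag{8}$$

Here $\mathcal E(\infty)=E[\sigma^2(X)/Z]\exp(E\log Z)$ is the limiting value, possibly infinite. Both curves tend to $\bar\sigma^2$ at zero.

Call a kernel *safe* for a rule if the corresponding curve exceeds $\bar\sigma^2$ throughout its range. Call it *unsafe* if the curve is smaller than $\bar\sigma^2$ somewhere.

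**Theorem 3** *The following holds for either rule.*

*(a) If every kernel in the list is safe, then*

$$\hat d/n\to0,\qquad \hat q\to\bar\sigma^2,\qquad \tfrac1n\|\hat G-G\|^2\to0.$$

*If all the kernels satisfy (M), then also $P(|\hat f-g|>\delta)\to0$ for every $\delta>0$.*

*(b) If some kernel in the list is unsafe, there is $c>0$ such that, with high probability,*

$$\hat d\ge cn,\qquad \hat q\le\bar\sigma^2-c,\qquad \tfrac1n\|\hat G-G\|^2\ge c.$$

*If all the kernels satisfy (M), then also $P(|\hat f-g|>c)\ge c$ with high probability.*

*(c) Restrict the search to $d\le d_n$, or to $\tau\le\tau_n$ for the evidence rule. If these bounds tend to infinity, with $d_n=o(n)$ and $\tau_n=o(n^\alpha)$, the conclusions of (a) hold whether or not the kernels are safe.*

Enlarging the search cannot repair the failure. It can only lower $\inf L$, so by (6) the last two displayed inequalities in (b) persist over any larger family of kernels.

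### 4.3 Explicit Conditions

Although we have no closed form for $\nu$, the criterion can often be decided from $p$ and $\sigma^2$ alone.

**Proposition 4** *(a) Let $\bar g^2>0$. Under (M), the kernel is safe for both rules if $E[\sigma^2(X)\mid p(X)]$ is a nondecreasing function of $p(X)$. This includes constant noise, and arbitrary noise with uniform inputs. Under (G), constant noise is safe for the two-component rule.*

*(b) Under (M), the kernel is unsafe for the evidence rule whenever*

$$\frac{\int\sigma^2\,p^{1/\alpha}}{\int p^{1/\alpha}}>\alpha\int\sigma^2\,p. \tag{9}$$

Neither (8) nor (9) involves $g$. A smooth target therefore offers no protection. For the Laplace kernel on the line, it suffices that the noise variance averaged with weight $\sqrt p$ exceed twice its average with weight $p$.

## 5. Examples

### 5.1 Two Gaussian Classes

**Theorem 5** *Let the labels be uniform on $\{\pm1\}$, and let an input with label $y$ have law $\mathcal N(ybe_1,\mathbf I_D)$. Fix a kernel as in (M) and $0<\eta\le1/32$. For every sufficiently large $b$, the kernel is unsafe for both rules, and there is $c>0$ such that, with high probability,*

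$$\hat q\le\eta\bar\sigma^2,\qquad \operatorname{err}(\operatorname{sign}\hat f)\ge\operatorname{err}(\operatorname{sign}g)+c.$$

*Here $\operatorname{err}$ is the probability of misclassifying a new example.*

### 5.2 A Small Fraction of Outliers

Start with a classification problem whose labels are a function of the input. Suppose its input density is bounded, continuous almost everywhere, supported in $\Omega$, and zero on a nonempty open set $O\subset\Omega$. With probability $\varepsilon$, replace an example by a uniform point of $\Omega$ carrying a fair random label.

**Theorem 6** *Each of the following holds for every sufficiently small fixed $\varepsilon>0$.*

*(a) A given kernel as in (M) is unsafe for both rules.*

*(b) Gaussian kernels of all widths are unsafe for the two-component rule.*

*(c) Let $\kappa$ be a given continuous, integrable, positive definite function with $\int\kappa>0$. Minimize $L(\tau\mathbf K)$ over $\tau>0$ and over the kernels $\kappa((x-y)/\ell)$ of all widths $\ell>0$. Then, for some $c>0$, with high probability $\hat q\le\bar\sigma^2-c$ and $\|\hat G-G\|^2\ge cn$.*

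Part (b) concerns the kernel used by Braun et al. (2008). Part (c) includes Gaussian process regression with a Gaussian kernel whose amplitude, width and noise variance are all fitted.

## 6. Discussion

### 6.1 Connections to Spectral Theory

Koltchinskii and Giné (2000), Braun (2006) and Braun et al. (2008) compare the kernel matrix with its integral operator. For that operator, Widom (1963) found eigenvalue asymptotics involving $\int p^{1/\alpha}$, which explains the weight in (9). Theorem 1 concerns the remaining range, where the random spacing of the inputs survives in the limit.

Spectra of Euclidean random matrices whose kernel width is comparable to this spacing were studied by Mézard et al. (1999) and Bordenave (2008). We reduce a fixed kernel to that situation. Approximation up to small rank and small norm is borrowed from Toeplitz theory (Tilli, 1998).

Barthelmé and Usevich (2021) relate kernel eigenvectors to polynomials when the sample is fixed and the width diverges. In one variable, constrained energy problems for discrete orthogonal polynomials are due to Rakhmanov (1996) and Dragnev and Saff (1997). Theorem 2 treats random nodes in any dimension and a fixed width.

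Its proof builds on Berman and Boucksom (2010). Lemmas 3 and 4 are versions of results of Berman (2014, 2018), proved here in the form we need. The rank bound in Appendix B.2 adapts a familiar variance argument for orthogonal polynomial ensembles (see Breuer and Duits, 2014).

### 6.2 Likelihood as a Diagnosis Tool

Positive results for marginal likelihood, such as those of Szabó et al. (2013), assume a correct noise model. Andrews (1991) showed that heteroscedasticity can destroy the optimality of generalized cross-validation.

Closest to our statistical conclusion is the work of Grünwald and van Ommen (2017). They demonstrated experimentally that Bayesian linear regression overfits under heteroscedastic noise, with a main example containing repeated noise-free observations. To our knowledge, Theorem 3 is the first result that locates this phenomenon exactly for standard kernels and a fixed input density. Its last step, from overfitting to inconsistent prediction, follows an idea of Rakhlin and Zhai (2019) and Haas et al. (2023).

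For diagnosis, a large estimated dimension together with a small estimated noise level need not indicate a complex problem. This is compatible with the signal bound of Braun et al. (2008), and with recent results favoring optimally tuned principal component regression (Kim et al., 2026). By Theorem 3(c), the difficulty lies in the selection rule.

### 6.3 Limitations

Theorem 3 does not decide the case where a curve touches $\bar\sigma^2$ without going below it, and it gives no convergence rates. For unrestricted widths we prove sufficient conditions for failure, rather than an exact criterion. For Gaussian kernels, our conclusions concern the dimension, the noise estimate and the denoised labels. They assume exact arithmetic, since the eigenvalues involved are extremely small.

## 7. Conclusion

The noise floor of kernel PCA has a deterministic shape. It is set by the local input density for Matérn kernels and by a constrained equilibrium measure for Gaussian kernels. Selection by likelihood succeeds when this shape offers no gain over treating the floor as noise, and fails when it does, even if the signal occupies very few components. A natural next question is how the convergence rate deteriorates as a safe problem approaches the boundary.

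## Appendix A. Proof of Theorem 1

Constants $C,c$ do not depend on $n$ and may change from line to line. Put $\mathbf A=n^\alpha\mathbf K$ and $\mathbf S_t(\mathbf B)=t\mathbf B(\mathbf I+t\mathbf B)^{-1}$. Write $\|\cdot\|_1$ and $\|\cdot\|_F$ for the trace and Frobenius norms. The results (E1)–(E3) are quoted in Appendix E.

### A.1 The Extreme Eigenvalues

**Lemma 2** *We have $El_i\le Ci^{-\alpha}$. With $\gamma=1/(2\alpha)$, we also have $E\operatorname{tr}(\mathbf A^\gamma+\mathbf A^{-\gamma})\le Cn$.*

**Proof** Let $U$ range over the unit lattice cubes of positive probability. The moment assumption gives $\sum_UP(U)^{1/\alpha}<\infty$. For $m\ge1$, put $m_U=mP(U)^{1/\alpha}$. If $m_U\ge1$, cut $U$ into $\lfloor m_U^{1/D}\rfloor^D$ equal cubes.

Consider the functions in $\mathcal H$ that are Lebesgue-orthogonal, on each small cube, to the polynomials of degree less than $s$. They form a subspace of codimension at most $Cm$. By (E1), they satisfy $f(x)^2\le Cm_U^{1-\alpha}\|f\|_k^2$ on $U$. If $m_U<1$, the same bound holds because $k$ is bounded.

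Split each feature vector along this subspace and its complement. This writes $\mathbf K$ as a matrix of rank at most $Cm$ plus a positive semidefinite matrix of expected trace at most

$$C\sum_UP(U)m_U^{1-\alpha}\le Cm^{1-\alpha}.$$

Since the eigenvalues are decreasing, $El_i\le Ci^{-\alpha}$. Jensen's inequality gives $E\operatorname{tr}\mathbf A^\gamma\le C\sum_i(n/i)^{1/2}\le Cn$.

Let $\varrho_j$ be the smaller of $n^{-1/D}$ and the distance from $X_j$ to its nearest neighbor. A smooth bump of radius $\varrho_j$ shows that

$$(\mathbf A^{-1})_{jj}=n^{1-\alpha}\min\{\|f\|_k^2:f(X_i)=\delta_{ij}\text{ for all }i\}\le C(n\varrho_j^D)^{1-\alpha}.$$

Boundedness of $p$ gives $\Pr(n\varrho_j^D<y)\le Cy$. Now use $(\mathbf A^{-\gamma})_{jj}\le((\mathbf A^{-1})_{jj})^\gamma$ and $\gamma(\alpha-1)<1$. ■

### A.2 Reduction to Local Blocks

For positive semidefinite matrices, the resolvent identity and $0\preceq\mathbf S_t\preceq\mathbf I$ give

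$$\|\mathbf S_t(\mathbf B)-\mathbf S_t(\mathbf B')\|_1\le\min\{\operatorname{rank}(\mathbf B-\mathbf B'),\ t\|\mathbf B-\mathbf B'\|_1\}. \tag{10}$$

Fix $t>0$ and a bounded continuous $\varphi$, and put

$$T_n=\frac1n\sum_j\varphi(X_j)\mathbf S_t(\mathbf A)_{jj}.$$

Replacing one input changes $\mathbf A$ by rank at most two, and hence $T_n$ by $O(1/n)$. By the bounded differences inequality, it suffices to find the limit of $ET_n$.

For an integrable function $b$, let $\check b(z)=\int b(\xi)e^{2\pi i\xi\cdot z}d\xi$, and let $\mathbf A[b]$ have entries $\check b(n^{1/D}(X_i-X_j))$. This matrix is an integral of rank-one matrices. It is therefore positive semidefinite if $b\ge0$, and $\|\mathbf A[b]\|_1\le n\int|b|$. We have

$$\mathbf A=\mathbf A[a_n],\qquad a_n(\xi)=n^\alpha a(n^{1/D}\xi)\to|\xi|^{-2s},\qquad a_n(\xi)\le C|\xi|^{-2s}.$$

We modify this matrix in three steps.

*Removing low frequencies.* For large $n$ and $|\xi|\le\epsilon n^{1/D}$,

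$$a(\xi)\le C\epsilon^{2s}n^\alpha(1+|\xi|^2)^{-2s}.$$

Apply Lemma 2 with smoothness $2s$. The $i$th eigenvalue of $\mathbf A[a_n\mathbf 1_{|\xi|\le\epsilon}]$ then has expectation at most $C\epsilon^{2s}(n/i)^{2\alpha}$. Remove its first $\lceil\epsilon^{D/2}n\rceil$ spectral components using the rank bound in (10), and the rest using the trace bound. This changes $ET_n$ by at most $C\epsilon^{D/2}+o(1)$.

*Passing to the limiting spectral density.* Replace $a_n\mathbf 1_{|\xi|>\epsilon}$ by $b_\epsilon=|\xi|^{-2s}\mathbf 1_{|\xi|>\epsilon}$. By dominated convergence and (10), the change is $o(1)$.

*Cutting into blocks.* Take a grid of side $rn^{-1/D}$, and set entries joining different cubes to zero. This preserves positive semidefiniteness. The probability that $X$ lies within $|z|n^{-1/D}$ of a grid face has upper limit at most $2D|z|/r$. The removed matrix $\mathbf E$ therefore satisfies

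$$\limsup_n\frac1nE\|\mathbf E\|_F^2\le\|p\|_\infty\int\check b_\epsilon(z)^2\min\{1,2D|z|/r\}\,dz.$$

Since $b_\epsilon$ is square integrable, this tends to zero as $r\to\infty$. So does the resulting change in $ET_n$, because $\|\mathbf E\|_1\le\sqrt n\|\mathbf E\|_F$.

Thus the total error vanishes when we let $n\to\infty$, then $r\to\infty$, and then $\epsilon\to0$.

### A.3 The Limit

Let $\mathbf B$ be the Gram matrix of $\check b_\epsilon$ on a Poisson process of intensity $\rho$ in $[0,r]^D$. Put

$$h_{\epsilon,r}(t,\rho)=\frac{E\operatorname{tr}\mathbf S_t(\mathbf B)}{\rho r^D}\in[0,1].$$

Dilating the points by $\rho^{1/D}$ gives

$$h_{\epsilon,r}(t,\rho)=h_{\epsilon\rho^{-1/D},\,r\rho^{1/D}}(t\rho^{1-\alpha},1). \tag{11}$$

Let $Q_n(x)$ be the grid cube containing $x$, and let $\mathbf S$ be the smoother of the block matrix. The block version of $ET_n$ equals

$$\int r^{-D}E\Big[\sum_{X_j\in Q_n(x)}\varphi(X_j)\mathbf S_{jj}\Big]dx.$$

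At a continuity point of $p$, the rescaled sample in $Q_n(x)$ converges in total variation to a Poisson process of intensity $p(x)$. Its size has a bounded second moment. The integrand is bounded by $\|\varphi\|_\infty$ times the average of $p$ over $Q_n(x)$, and these averages converge to $p$ in $\mathcal L^1$. The integral therefore tends to

$$E\,\varphi(X)h_{\epsilon,r}(t,p(X)).$$

First take $\varphi=1$ and $p$ uniform on a unit cube. The upper and lower limits of $ET_n$ are arbitrarily close to the same number $h_{\epsilon,r}(t,1)$. Hence $ET_n$ has a limit $h(t)$, depending only on $s$ and $D$, and

$$\lim_{\epsilon\to0}\limsup_{r\to\infty}|h_{\epsilon,r}(t,1)-h(t)|=0.$$

The constants and the functions $y\mapsto ty/(1+ty)$ span a dense subspace of $C[0,\infty]$. The expected spectral distributions thus converge to a law $\nu$ on $[0,\infty]$ with $h(t)=\int ty/(1+ty)\,d\nu$. Lemma 2 excludes mass at the endpoints.

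For general $p$, (11) and bounded convergence now give

$$T_n\to E\,\varphi(X)h(tp(X)^{1-\alpha}).$$

This proves (3) for $F\in C[0,\infty]$. Both sides are bounded in mean absolute value by $\|F\|_\infty E|\varphi(X)|$, so it extends to $\varphi\in\mathcal L^1(P)$. The extension to the stated $F$ follows from weak convergence, once we know that $\nu$ is atomless.

### A.4 Properties of the Limit Law

Take uniform inputs, and compare sample sizes $n$ and $\lfloor\rho n\rfloor$, where $\rho>1$. Interlacing for the unnormalized Gram matrices gives

$$\nu(y,\infty)\le\rho\,\nu(y\rho^{\alpha-1},\infty)$$

whenever both thresholds are continuity points. Letting them approach a point from opposite sides excludes an atom there.

Next, $\mathbf K$ has the same nonzero eigenvalues as the empirical covariance operator. That operator for a larger sample is the average of those for its subsamples of size $n$. Concavity of $\operatorname{tr}\mathbf S_\tau$ shows that $E\operatorname{tr}\mathbf S_\tau(\mathbf K)$ increases with the sample size. With $\tau=tn^\alpha$, we obtain

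$$h(t)\le\rho\,h(t\rho^{-\alpha}).$$

Thus $t^{-1/\alpha}h(t)$ is positive and nonincreasing in $t$. It is bounded, since Lemma 2 gives

$$h(t)\le\int_0^1\min\{1,Ct\theta^{-\alpha}\}\,d\theta\le Ct^{1/\alpha}.$$

A bounded $\Lambda$ would give $h(t)=O(t)$, contradicting $c_*>0$. ■

We record two consequences. Lemma 2 supplies the uniform integrability needed for

$$\tfrac1n\log\det(\mathbf I+t\mathbf A)\to E\log(1+tZ),\qquad \tfrac1n\log\det\mathbf A\to E\log Z\in\mathbb R. \tag{12}$$

Also, $E\log(1+t\Lambda)=\int_0^th(v)\,dv/v$, and so

$$(\log2)\Pr(tZ>1)\le E\log(1+tZ)\le\alpha c_*t^{1/\alpha}\int p^{1/\alpha}<\infty. \tag{13}$$

## Appendix B. Proof of Theorem 2

### B.1 Energies of Configurations

The energy is convex and weakly lower semicontinuous. Write $\mathcal F_m(\varphi)$ for the maximum in (4).

**Lemma 3** *If the empirical measures of configurations in $\Omega$ converge to $\mu$ as $m\to\infty$, then $\limsup W\le-\mathcal I(\mu)$. If $\mathcal I(\mu)<\infty$, some such sequence has $W\to-\mathcal I(\mu)$.*

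**Proof** The first claim follows from $W(\mathbf x)\le\mathcal F_m(\varphi)-J^{-1}\sum_i\varphi(x_i)$.

For the second, let $\psi$ be a finite vector of monomials, and put $f(c)=\mathcal F(c\cdot\psi)$. By (E2), this convex function is differentiable. Since $\mathcal I(\mu)<\infty$, the function

$$f(c)-c\cdot\int\psi\,d\mu+\delta\sqrt{1+|c|^2}$$

attains its minimum. At a minimizer,

$$\nabla f(c)=\int\psi\,d\mu-\frac{\delta c}{\sqrt{1+|c|^2}}.$$

Take configurations attaining $\mathcal F_m(c\cdot\psi)$. Their empirical $\psi$-moments are subgradients of convex functions converging to $f$, and so converge to $\nabla f(c)$. These limits are within $\delta$ of the moments of $\mu$. Moreover,

$$W\to f(c)-c\cdot\nabla f(c)\ge f(c)-c\cdot\int\psi\,d\mu\ge-\mathcal I(\mu).$$

Take a diagonal sequence over $\delta\downarrow0$ and increasing sets of monomials. ■

**Lemma 4** *If $\mu$ has a bounded density on $\Omega$, then $\mathcal I(\mu)<\infty$. If $\mathbf y$ consists of $J$ independent draws from $\mu$, then $W(\mathbf y)\to-\mathcal I(\mu)$.*

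**Proof** Let $\omega_\delta$ be the product Cauchy density of scale $\delta$ on $\mathbb R^D$, and put $\omega=\omega_1$.

For a nonzero polynomial $f$ of degree at most $m$, set $v=m^{-1}\log(|f|/\max_\Omega|f|)$. For $R\ge1$, (E3) gives

$$v\le\log(4DR^D)\text{ on }R\Omega,\qquad |\{v\le-y\}\cap R\Omega|\le CR^De^{-y}.$$

The $\omega$-mass outside $R\Omega$ is at most $C/R$. Both tails of $v$ are therefore exponentially small under $\omega$, and $\int v^2\omega\le C$, with $C$ depending only on $D$. The same argument in $JD$ variables shows that $W$ is integrable against $\omega^{\otimes J}$.

The Vandermonde determinant has degree at most $m$ in each point. Consider independent points whose densities are bounded by multiples of $\omega$. If one density changes from $\rho$ to $\rho'$, condition on the other points and use Cauchy–Schwarz. The normalizing maximum cancels, so $EW$ changes by at most

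$$\frac CJ\Big(\int\frac{(\rho-\rho')^2}{\omega}\Big)^{1/2}. \tag{14}$$

Let $W_\delta(\mathbf x)$ be the mean of $W$ after independent perturbations with density $\omega_\delta$ are added to the points. For real $x$, complex $z$ and a standard Cauchy variable $\zeta$,

$$E\log|x+\delta\zeta-z|=\log\big|x-\operatorname{Re}z+i(\delta+|\operatorname{Im}z|)\big|\ge\log|x-z|.$$

Factoring the determinant in one coordinate at a time gives $W_\delta\ge W$.

Apply this with $\delta=1$ to a maximizer of $W$ on $\Omega^J$, and use (14) on every point. We get $EW(\mathbf y)\ge\mathcal F_m(0)-C$. Since $EW(\mathbf y)\le\mathcal F_m(\varphi)-\int\varphi\,d\mu$ for every $\varphi$, the energy of $\mu$ is finite.

Now take the configurations $\mathbf x$ supplied by Lemma 3. On $\Omega^J$, (14) gives

$$|W_\delta(\mathbf x)-W_\delta(\mathbf y)|\le\frac{C_\delta}J\sum_i|x_i-y_i|.$$

The function $W_\delta$ is symmetric, and both empirical measures converge to $\mu$. Under an optimal matching, the right side tends to zero in mean. Hence $\liminf EW_\delta(\mathbf y)\ge-\mathcal I(\mu)$.

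The densities $\mu*\omega_\delta$ are bounded by $C\omega$ uniformly in $\delta\le1$, and converge to that of $\mu$ in $\mathcal L^1$ as $\delta\to0$. By (14), $EW_\delta(\mathbf y)-EW(\mathbf y)\to0$ as $\delta\to0$, uniformly in $m$. Therefore $\liminf EW(\mathbf y)\ge-\mathcal I(\mu)$.

Finally, choose $\varphi$ within $\epsilon$ of the supremum defining $\mathcal I(\mu)$. The variable

$$\mathcal F_m(\varphi)-J^{-1}\sum_i\varphi(y_i)-W(\mathbf y)$$

is nonnegative, and its mean has upper limit at most $\epsilon$. The law of large numbers and $\epsilon\downarrow0$ finish the proof. ■

### B.2 Projections onto Polynomials

Choose $m=m(n)$ with $J/n\to\theta$. Let $\mathbf B$ be the $n\times J$ matrix with entries $e^{-|X_j|^2/2w}X_j^\beta$, where $|\beta|\le m$. It has full rank almost surely. Let $\Pi$ project onto its range.

For a real polynomial $\psi$, put $\Psi=\operatorname{diag}(\psi(X_j))$ and

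$$F_n(t)=\frac1{mJ}\log\det(\mathbf B^\top e^{mt\Psi}\mathbf B).$$

We claim that

$$F_n(t)\to F(t):=\max_{\mu\le P/\theta}\Big\{t\int\psi\,d\mu-\mathcal I(\mu)\Big\}. \tag{15}$$

The maximum is attained by compactness, and is finite because $\mathcal I(P)<\infty$.

The Cauchy–Binet expansion has at most $2^n$ terms, the Gaussian weights contribute factors $e^{O(n)}$, and $n=o(mJ)$. Thus $F_n(t)$ equals, up to $o(1)$, the maximum of $W(\mathbf x)+tJ^{-1}\sum_i\psi(x_i)$ over subsets of $J$ sample points. Every weak limit of their empirical measures is at most $P/\theta$. Lemma 3 gives the upper bound in (15).

For the lower bound, take $\mu\le P/\theta$ and put $\mu'=(1-\delta)\mu+\delta P$. Then $\mu'\le P/\theta'$ for some $\theta'>\theta$. Keep each input with probability $\theta'\,d\mu'/dP$. With high probability this produces at least $J$ independent draws from $\mu'$. Apply Lemma 4, use convexity of $\mathcal I$, and let $\delta\downarrow0$. This proves (15).

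Let $\Pi_t$ project onto the range of $e^{mt\Psi/2}\mathbf B$. Differentiation gives

$$F_n'(t)=\frac1J\operatorname{tr}(\Psi\Pi_t),\qquad F_n''(t)=\frac mJ\|(\mathbf I-\Pi_t)\Psi\Pi_t\|_F^2.$$

Multiplication by $\psi$ maps polynomials of degree at most $m-\deg\psi$ to polynomials of degree at most $m$. The matrix inside the norm therefore has rank $O(J/m)$. Its operator norm is at most $\max_\Omega|\psi|$. Hence $0\le F_n''\le C$.

It follows that $F$ is differentiable and $F_n'(0)\to F'(0)$. For every constrained minimizer $\mu$ of $\mathcal I$, the number $\int\psi\,d\mu$ is a subgradient of $F$ at zero. All minimizers thus have the same moments, which proves uniqueness. We obtain

$$\frac1n\sum_j\psi(X_j)\Pi_{jj}\to\theta\int\psi\,d\mu_\theta. \tag{16}$$

### B.3 Comparison with Kernel PCA

Let $b_\beta$ be the vector with entries $e^{-|X_j|^2/2w}X_j^\beta$. Then

$$n\mathbf K=\sum_\beta\frac{b_\beta b_\beta^\top}{w^{|\beta|}\beta!}.$$

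Since $\mathbf K\succeq l_iu_iu_i^\top$,

$$l_i\|(\mathbf I-\Pi)u_i\|^2\le\|(\mathbf I-\Pi)\mathbf K(\mathbf I-\Pi)\|\le\sum_{j>m}\frac{(D/w)^j}{j!}\le e^{-m\log m+Cm}. \tag{17}$$

Fix a small $\delta>0$. Let $\mathbf B'$ consist of the $J'\sim(1-\delta)^DJ$ columns of degree at most $(1-\delta)m$. The expansion gives

$$n\mathbf K\succeq e^{-(1-\delta)m\log m-Cm}\,\mathbf B'\mathbf B'^\top.$$

Lemma 4 for the first $J'$ inputs shows that $\det(\mathbf B'^\top\mathbf B')\ge e^{-CmJ}$ with high probability. Each eigenvalue of $\mathbf B'^\top\mathbf B'$ is at most $n^2$, and $\log n=o(m)$. For a sufficiently large $C_\delta$, at most $\delta J$ of these eigenvalues can therefore lie below $e^{-C_\delta m}$. Consequently,

$$l_i\ge e^{-(1-\delta)m\log m-C'_\delta m}\qquad(i\le J'-\delta J).$$

By (17), $\|(\mathbf I-\Pi)u_i\|\to0$ uniformly over these indices. Letting $\delta\downarrow0$ gives

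$$\|\Pi-\pi_d\|_F^2=J+d-2\operatorname{tr}(\Pi\pi_d)=o_P(n).$$

We may thus replace $\Pi$ by $\pi_d$ in (16). Finally, polynomials are dense in $\mathcal L^1(P)$, while $0\le(\pi_d)_{jj}\le1$ and $\theta\mu_\theta\le P$. This extends the limit to every $\varphi\in\mathcal L^1(P)$. ■

## Appendix C. Proof of Theorem 3

Call $\theta=d/n$, or $t=\tau/n^\alpha$ for the evidence rule, the *size* of a model. The smoother increases with the size in the semidefinite order. As the list of kernels is finite, we may establish the estimates for each kernel separately.

### C.1 The Limit of the Criterion

At any fixed positive size, (1), (2) and the density of $\mathcal H$ give $G^\top(\mathbf I-\mathbf S)G=o_P(n)$. Lemma 1, (3) and (5) then give

$$\tfrac1n\|\pi_dY\|^2\to\bar g^2+V(\theta),\qquad q(t\mathbf A)\to E\frac{\sigma^2(X)}{1+tZ}.$$

These quantities and the first determinant in (12) are monotone in the size and have continuous limits. Their convergence is therefore uniform on compact sets of positive sizes.

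For $v_1,v_2\ge0$,

$$\inf_{\tau\ge0}(1+\tau)^\theta\Big(\frac{\theta v_1}{1+\tau}+(1-\theta)v_2\Big)=
\begin{cases}v_1^\theta v_2^{1-\theta},&v_1\ge v_2,\\ \theta v_1+(1-\theta)v_2,&v_1<v_2.\end{cases} \tag{18}$$

This expression is continuous. Hence $\inf_\tau L(\tau\pi_d)$ converges uniformly to $\mathcal T$ on $[\epsilon,1/2]$. Likewise, $L(t\mathbf A)$ converges uniformly to $\mathcal E$ on $[\epsilon,T]$. For $t\ge T$,

$$L(t\mathbf A)\ge tq(t\mathbf A)\det(\mathbf A)^{1/n}\ge Tq(T\mathbf A)\det(\mathbf A)^{1/n}. \tag{19}$$

The limit of the right side tends to $\mathcal E(\infty)$ as $T\to\infty$.

For a safe kernel, all models of size at least $\epsilon$ consequently have $L\ge\bar\sigma^2+c_\epsilon$ with high probability, where $c_\epsilon>0$. If some kernel is unsafe, then $\hat L\le\bar\sigma^2-c$ with high probability.

In every case,

$$\hat L\le\bar\sigma^2+o_P(1). \tag{20}$$

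To see this, choose $f\in\mathcal H$ close to $g$, and then choose $d$ and $\tau$ large but fixed. The determinant factor tends to one. By (1) or (2), the upper limit of $q$ exceeds $\bar\sigma^2$ by as little as we wish. These models remain available under the restriction in (c).

### C.2 The Fit on the Sample

Suppose the selected size is at most $\epsilon$. Then $\hat{\mathbf S}^2$ is bounded by the smoother of size $\epsilon$. By Lemma 1, (3) and (5),

$$\tfrac1n\|\hat{\mathbf S}N\|^2\le\chi(\epsilon)+o_P(1),\qquad \chi(\epsilon)\to0\quad(\epsilon\to0).$$

Since $\langle N,\hat G-G\rangle=\langle\hat{\mathbf S}N,Y\rangle-\langle N,G\rangle$, expanding the residual gives

$$\tfrac1n\|Y-\hat G\|^2\ge\bar\sigma^2+\tfrac1n\|\hat G-G\|^2-C\sqrt{\chi(\epsilon)}-o_P(1). \tag{21}$$

In case (a), Section C.1 shows that the selected size tends to zero. In case (c), this holds by construction. Hence $\hat d/n\to0$, and (6), (20) and (21) give the other two limits.

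In case (b), (6) bounds both $\hat q$ and the training error by $\bar\sigma^2-c$. The triangle inequality gives $\|\hat G-G\|^2\ge c'n$. By (21), the selected size exceeds some fixed $\epsilon$ with high probability, so $\hat d\ge c'n$.

### C.3 Prediction at New Points

Assume (M), and put $\mathcal Q(f)=n^{-1}\|f(\mathbf X)\|^2+n^{-\alpha}\|f\|_k^2$.

**Lemma 5** *Given $\delta>0$ and $M<\infty$, there are $C,c>0$ such that the following hold with high probability.*

*(i) There is a set $U$ with $P(U)\ge1-\delta$ such that $\int_Uf^2dP\le C\mathcal Q(f)$ for all $f\in\mathcal H$.*

*(ii) Whenever $\mathcal Q(f)\le M$ and $I$ contains at least $3\delta n$ indices, the set*

$$\bigcup_{j\in I}\{x:|x-X_j|\le Cn^{-1/D},\ |f(x)-f(X_j)|\le\delta\}$$

*has $P$-measure at least $c$.*

**Proof** Take a grid of side $rn^{-1/D}$. Call a cube $Q$ good if $p\ge1/B$ on it, it contains between one and $B$ inputs, and

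$$\max_Q|\psi|\le B\max_{X_j\in Q}|\psi(X_j)|$$

for all polynomials $\psi$ of degree less than $s$. Let $U$ be the union of the good cubes.

Sufficiently many independent uniform points determine such a polynomial almost surely. By the Poisson limit in Section A.3, we can choose $r$ and then $B$ so that both $P(U)$ and the fraction of inputs in $U$ eventually have mean at least $1-\delta/2$. Both have bounded differences $O(1/n)$, so both exceed $1-\delta$ with high probability.

Let $\|\cdot\|_Q$ be the rescaled Hölder norm in (E1). On a good cube, the polynomial part of $f$ is controlled by its values at the inputs. Thus (E1) gives

$$\sum_{Q\text{ good}}\|f\|_Q^2\le Cn\,\mathcal Q(f).$$

Each cube has probability $O(1/n)$, which proves (i).

For (ii), choose $B'$ so large that the good cubes with $\|f\|_Q>B'$ contain at most $\delta n$ inputs. At least $\delta n$ indices of $I$ lie in the remaining good cubes, and they occupy at least $\delta n/B$ cubes. In each, the Hölder bound gives $|f(x)-f(X_j)|\le\delta$ on a fixed fraction of the volume. Each such region has probability at least $c'/n$. ■

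We next bound the norm of the predictor. For the two-component rule,

$$\|\hat f\|_k^2\le\frac{\|Y\|^2}{nl_{\hat d}}.$$

By Theorem 1, $n^\alpha l_{\lfloor n/2\rfloor}$ is bounded away from zero with high probability. If $\hat d/n\to0$, then $n^\alpha l_{\hat d}\to\infty$, because $Z$ is unbounded.

For the evidence rule, (2) gives $\|\hat f\|_k^2\le n^\alpha\hat t\hat q$. The first inequality in (19) holds for all $t$. Together with (12) and (20), it bounds $\hat t\hat q$ by a constant with high probability.

For both rules, therefore, $\mathcal Q(\hat f)\le M$ with high probability. In cases (a) and (c), moreover, $\|\hat f\|_k^2=o_P(n^\alpha)$.

In these two cases, apply Lemma 5(i) to $\hat f-f$, with $f\in\mathcal H$ fixed. Since $\mathcal Q(\hat f-f)\to\int(g-f)^2dP$, which can be made arbitrarily small, $\hat f$ converges to $g$ in $P$-measure.

In case (b), there is $\delta>0$ such that, with high probability, $|\hat f-g|>4\delta$ at no fewer than $4\delta n$ inputs. Otherwise the training error would be at least $\bar\sigma^2-O(\sqrt\delta)-o_P(1)$, because any $4\delta n$ coordinates contribute at most $(4\delta n\sum_jN_j^4)^{1/2}$ to $\|N\|^2$.

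Take $c$ from Lemma 5(ii). Choose a uniformly continuous $f$ with $P(|f-g|>\delta)<\min(c,\delta)/2$. At least $3\delta n$ inputs then have $|\hat f-f|>3\delta$. Applying the lemma to $\hat f$ gives a set of measure at least $c$ on which $|\hat f-f|>2\delta-o(1)$. Hence $P(|\hat f-g|>\delta/2)\ge c/2$. ■

## Appendix D. The Explicit Conditions and the Examples

### D.1 Proof of Proposition 4

(a) Given $p(X)$, the probability of $Z>z_\theta$ decreases with $p(X)$, and the mean of $1/(1+tZ)$ increases with it. Chebyshev's association inequality gives $V(\theta)\le\theta\bar\sigma^2$ and

$$\mathcal E(t)\ge\bar\sigma^2\,E\Big[\frac1{1+tZ}\Big]\exp\big(E\log(1+tZ)\big)>\bar\sigma^2.$$

The last step is Jensen's inequality, which is strict because $Z$ is atomless. For $t=\infty$, replace $1+tZ$ by $Z$.

The bound $V(\theta)\le\theta\bar\sigma^2$ also holds under (G) with constant noise. In (18), put

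$$v_1=\frac{\bar g^2+V(\theta)}\theta,\qquad v_2=\frac{\bar\sigma^2-V(\theta)}{1-\theta}.$$

Then $v_2\ge\bar\sigma^2$ and $\theta v_1+(1-\theta)v_2>\bar\sigma^2$. Either branch gives $\mathcal T(\theta)>\bar\sigma^2$.

(b) By (13) and $\log(1-x)\le-x$,

$$\log\frac{\mathcal E(t)}{\bar\sigma^2}\le-\frac1{\bar\sigma^2}\int\sigma^2p\,h(tp^{1-\alpha})+\alpha c_*t^{1/\alpha}\int p^{1/\alpha}.$$

Divide by $c_*t^{1/\alpha}$ and let $t\downarrow0$. By monotone convergence, the right side tends to $\alpha\int p^{1/\alpha}-\bar\sigma^{-2}\int\sigma^2p^{1/\alpha}$. This is negative under (9). ■

### D.2 Proof of Theorem 5

Let $\phi$ be the standard normal density on $\mathbb R^D$. Then $g(x)=\tanh(bx_1)$, and

$$p(x)=\phi(x)e^{-b^2/2}\cosh(bx_1),\qquad \sigma^2(x)p(x)=\frac{\phi(x)e^{-b^2/2}}{\cosh(bx_1)}.$$

As $b\to\infty$, the integral $\int p^{1/\alpha}$ stays bounded, $\bar\sigma^2\to0$, and $\log(1/\bar\sigma^2)=O(b^2)$. A fraction $1-o(1)$ of $\int\sigma^2p$ comes from the strip $|x_1|\le b/4$, where $p\le e^{-b^2/4}$.

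Put $t=b^{-3\alpha}$ and $\theta=\Pr(tZ>1)$. On the strip, $tZ\ge te^{(\alpha-1)b^2/4}\Lambda\to\infty$. Therefore

$$E\frac{\sigma^2(X)}{1+tZ}=o(\bar\sigma^2),\qquad \bar\sigma^2-V(\theta)=o(\bar\sigma^2).$$

By (13), both $\theta$ and $E\log(1+tZ)$ are $O(b^{-3})$. Thus $\mathcal E(t)=o(\bar\sigma^2)$. Taking $1+\tau=\bar\sigma^{-4}$ in (7), and using $\bar g^2+V(\theta)\le1$, also gives $\mathcal T(\theta)=o(\bar\sigma^2)$.

Fix $b$ large enough that both values are below $\eta\bar\sigma^2$. Section C.1 and (6) give the bound on $\hat q$.

By (6), at most $4n\hat q\le n\bar\sigma^2/8$ indices have $Y_j\hat f(X_j)<1/2$. The Bayes error is $E(1-|g(X)|)/2\ge\bar\sigma^2/4$. For a sufficiently small $\delta>0$, therefore, with high probability at least $3\delta n$ indices satisfy

$$Y_j[X_j]_1<-\delta,\qquad Y_j\hat f(X_j)\ge\tfrac12.$$

Lemma 5(ii) gives a set of $P$-measure at least $c$ on which $|x_1|>\delta/2$ and $\hat f$ has the opposite sign to $g$. The excess classification error is at least $c\tanh(b\delta/2)$. ■

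### D.3 Proof of Theorem 6

On $O$, we have $\sigma^2=1$ and $p=2^{-D}\varepsilon$. Predicting the clean label has squared error $2\varepsilon$. Thus

$$2^{-D}|O|\,\varepsilon=P(O)\le\bar\sigma^2\le2\varepsilon.$$

For the two-component rule, it suffices to find $\theta=\theta(\varepsilon)$ such that, as $\varepsilon\to0$,

$$V(\theta)\ge c\varepsilon,\qquad \theta\log(1/\varepsilon)\to0. \tag{22}$$

Indeed, taking $1+\tau=\varepsilon^{-2}$ in (7) then gives $\limsup\mathcal T(\theta)/\bar\sigma^2\le1-c/2$.

(a) Put $t=\varepsilon^{\alpha-1}$ and $\theta=\Pr(tZ>1)$. On $O$, we have $tZ\ge\Lambda$. Hence

$$V(\theta)\ge P(O)\Pr(\Lambda>1),\qquad E\frac{\sigma^2(X)}{1+tZ}\le\bar\sigma^2-h(1)P(O).$$

By (13), $\theta$ and $E\log(1+tZ)$ are $O(\varepsilon^{1-1/\alpha})$. This proves both claims.

(b) The unconstrained minimizers of $\mathcal I$ are the subgradients of $\mathcal F$ at zero. By (E2), there is only one, denoted $\mu_*$, and $\mu_*(O)>0$. Compactness and lower semicontinuity give $c_0>0$ such that

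$$\mathcal I(\mu)\le\mathcal I(\mu_*)+c_0\quad\Longrightarrow\quad\mu(O)\ge c_0.$$

Some measure with a bounded density satisfies the condition on the left. To see this, note that the Vandermonde determinant is translation invariant and homogeneous of degree at most $mJ$. By Lemma 3, shrinking $\mu_*$ by a factor $r<1$ and translating it within $\Omega$ raises its energy by at most $2\log(1/r)$. Average over uniform translations in $(1-r)\Omega$, use convexity, and take $r$ close to one.

Let this measure have density at most $2^{-D}M$, and put $\theta=\varepsilon/M$. It is then bounded by $P/\theta$. Consequently $\mu_\theta(O)\ge c_0$ and $V(\theta)\ge c_0\varepsilon/M$. This is (22).

(c) Normalize $\kappa(0)=1$. Choose $\ell^D=\eta/(\varepsilon n)$ and $\mathbf M=\lambda\mathbf B$, where $\mathbf B=n\mathbf K$. The constants $\eta$ and $\lambda$ will not depend on $\varepsilon$. Put $\mathbf R=(\mathbf I+\mathbf M)^{-1}$.

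Using $f=k(X_j,\cdot)$ in (2) gives

$$\mathbf R_{jj}\le\frac1\lambda+\sum_{i\ne j}\mathbf B_{ij}^2.$$

Given $X_j=x\in O$, the mean of the sum converges boundedly to $2^{-D}\eta\int\kappa^2$. Fix $\eta$ so that this is at most $1/4$, and let $\lambda\ge4$. Bounded differences, as in Section A.2, give

$$\frac1n\sum_j\sigma^2(X_j)\mathbf R_{jj}\le\bar\sigma^2-\tfrac12P(O)+o_P(1).$$

A fixed square integrable, band-limited $f$ satisfies $\ell^D\|f\|_k^2\to\int f^2/\int\kappa$. Approximate $g\mathbf 1_\Omega$ by such functions in (2). This gives

$$\tfrac1nG^\top\mathbf RG\le\frac{C\varepsilon}{\eta\lambda}+o_P(1).$$

For sufficiently large $\lambda$, Lemma 1 therefore yields

$$q(\mathbf M)\le\bar\sigma^2-\tfrac14P(O)+o_P(1)\le(1-c_1)\bar\sigma^2+o_P(1),$$

with $c_1>0$ independent of $\varepsilon$.

It remains to bound the determinant. By continuity, the feature vectors of a cube of side $\ell$ lie within squared distance $\delta/(2\lambda)$ of a subspace whose dimension $r$ does not depend on $\ell$. If the cube contains $m$ inputs, its block of $\mathbf I+\mathbf M$ has log-determinant at most

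$$r\log(1+\lambda m)+\delta m/2\le\delta m+C_\delta.$$

We can cover $\Omega$ by $O(\varepsilon n/\eta)$ such cubes. Fischer's determinant inequality gives

$$\tfrac1n\log\det(\mathbf I+\mathbf M)\le\delta+C'_\delta\,\varepsilon/\eta.$$

Choose $\delta$ and then $\varepsilon$ small. It follows that $L(\mathbf M)\le\bar\sigma^2-c$ with high probability. Now apply (6) and the triangle inequality. ■

## Appendix E. Three Quoted Results

**(E1) Polynomial approximation** (Dupont and Scott, 1980, with Sobolev embedding and scaling). Let $s>D/2$, and fix a positive Hölder exponent smaller than $\min(1,s-D/2)$. Let $\|f\|_Q$ be the corresponding Hölder norm, including the supremum norm, after rescaling the cube $Q$ to unit size. Let $f_Q$ be the Lebesgue least squares polynomial of degree less than $s$ on $Q$. For disjoint cubes of a common side $\varrho$,

$$\sum_Q\|f-f_Q\|_Q^2\le C\varrho^{2s-D}\|f\|_{H^s(\mathbb R^D)}^2.$$

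**(E2) Weighted transfinite diameter** (Berman and Boucksom, 2010, Theorems A and B, specialized to the real cube). For every $\varphi\in C(\Omega)$, the limit $\mathcal F(\varphi)$ in (4) exists and is finite. The functional $\mathcal F$ is Gâteaux differentiable. Its derivative at zero is the equilibrium measure of $\Omega$, which is the product of arcsine laws (Bedford and Taylor, 1986).

**(E3) Remez inequality** (Brudnyi and Ganzburg, 1973). If $B\subset\mathbb R^D$ is a convex body, $A\subset B$ has positive measure, and $f$ is a polynomial of degree at most $m$, then

$$\max_B|f|\le\Big(\frac{4D|B|}{|A|}\Big)^m\sup_A|f|.$$
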